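# Individual rates of convergence for estimates of discrete conditional distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional distribution of a discrete response $Y$ given a bounded $d$-dimensional covariate is to be estimated in integrated total variation. As in Györfi and Kohler (2007), the conditional probabilities have local Lipschitz constants with integrable sum. For every nondegenerate marginal distribution $(p_y)$ of $Y$, a series test is shown to characterize the nonincreasing sequences $(a_n)$ such that each estimate has, for some fixed distribution of this kind, expected error at least of order $a_n$ for all large $n$. In particular, the rate $n^{-1/(d+2)}$ is achievable for all these distributions if and only if $\sum_y\sqrt{p_y}<\infty$. Along subsequences depending on the distribution it is achievable under a strictly weaker necessary and sufficient condition, which for $p_y$ of order $y^{-2}$ holds exactly when $d\ge4$.

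*Key words and phrases:* conditional distribution, individual lower bound, infinite alphabet, rate of convergence, superefficiency, total variation.

## 1 Introduction

How fast a discrete distribution can be estimated depends on its tail. If $Y$ takes values in $\mathbb N_0$ and $p_y=\mathbf P\{Y=y\}$, then the empirical distribution of $n$ independent observations has expected $L_1$ error $O(n^{-1/2})$ provided that

$$\sum_{y=0}^\infty\sqrt{p_y}<\infty. \tag{1}$$

Otherwise the error is governed by truncated versions of this series, see Berend and Kontorovich (2013) and Cohen, Kontorovich and Wolfer (2020).

Now let $(X,Y),(X_1,Y_1),\dots$ be independent and identically distributed in $\mathbb R^d\times\mathbb N_0$. Write $\mu$ for the distribution of $X$ and $f_y(x)=\mathbf P\{Y=y|X=x\}$. An estimate is a sequence of conditional distributions $\hat{\mathbf P}_n\{y|x\}$, the $n$-th of which depends measurably on the first $n$ observations. Its error

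$$L_n=\int\sum_{y=0}^\infty\left|\hat{\mathbf P}_n\{y|x\}-f_y(x)\right|\mu(dx)$$

is twice the integrated total variation error. For $p=(p_y)$, let $\mathcal C(p)$ be the class of distributions of $(X,Y)$ such that $Y$ has distribution $p$, $X$ is bounded a.s., and there are functions $C_y\ge0$ with

$$|f_y(x)-f_y(z)|\le C_y(x)\|x-z\|,\qquad C^*=\int\sum_{y=0}^\infty C_y(x)\,\mu(dx)<\infty \tag{2}$$

for all $x,z$ in the support of $X$. By Theorem 2 of Györfi and Kohler (2007), under (1) a partitioning estimate satisfies

$$\mathbf EL_n=O\left(n^{-1/(d+2)}\right) \tag{3}$$

for every distribution in $\mathcal C(p)$. We ask how far the condition (1) can be weakened, how far the rate (3) can be improved, and what replaces (3) for other marginals.

Later work on conditional distributions has mainly concerned minimax rates. Li, Neykov and Balakrishnan (2022) determined them for smooth conditional densities in total variation, and Bilodeau, Foster and Roy (2023) studied them in information divergence. In a minimax lower bound the bad distribution may change with $n$, so such a bound does not exclude faster convergence for each fixed distribution (cf. Brown, Low and Zhao (1997)). Lower bounds for a fixed distribution, valid for infinitely many $n$, were given by Birgé (1986) for densities and by Antos, Györfi and Kohler (2000) for regression functions. We require that the bound holds for all large $n$. A positive sequence $(a_n)$ is called an *eventual lower rate* for $\mathcal C(p)$ if for every estimate there is a distribution in $\mathcal C(p)$ with

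$$\liminf_{n\to\infty}\frac{\mathbf EL_n}{a_n}>0.$$

The estimate is allowed to depend on $p$.

We determine all nonincreasing eventual lower rates for every nondegenerate $p$. No regularity of the tail of $p$ is needed, and $X$ need not have a density. The upper bounds are attained by one estimate, which uses no knowledge of $p$, $\mu$ or the $C_y$. We are not aware of an earlier characterization of this kind for conditional distributions.

The idea is to view (2) as a budget that one distribution has to divide among all sample sizes. Oscillations of the same $f_y$ at different scales are almost orthogonal, so their costs add in squares. Costs for different labels $y$ add linearly. The tail of $p$ decides how quickly new labels come into play, and the resulting test is a sum of $\ell_2$ norms.

The test is stated in Section 2. In Section 3 it is applied to the rate (3) and to power laws. Section 4 contains the proofs.

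## 2 The characterization of eventual lower rates

The problem and our estimate do not depend on the names of the labels, so from now on we assume

$$p_0\ge p_1\ge p_2\ge\dots\qquad\text{and}\qquad p_1>0.$$

For $0<a<1$ let $y(a)$ be the largest $y$ with $\sum_{z\ge y}p_z>a$, and put

$$S_y=\sum_{z=0}^y\sqrt{p_z},\qquad S(a)=S_{y(a)}.$$

Thus $S(a)$ is what remains of the series (1) after a tail of probability at most $a$ is removed. It is a version of the truncated half-norm of Cohen, Kontorovich and Wolfer (2020).

Given a nonincreasing sequence $(a_n)$ in $(0,1)$, we group the sample sizes $2^k$ by

$$K_l=\{k\in\mathbb N_0:\ 2^l\le S(a_{2^k})<2^{l+1}\}\qquad(l\in\mathbb Z).$$

The sequence is called *$p$-admissible* if

$$\sum_{l\in\mathbb Z}4^{-l/d}\left(\sum_{k\in K_l}4^{k/d}\,a_{2^k}^{2+4/d}\right)^{1/2}<\infty. \tag{4}$$

Changing finitely many $a_n$ does not affect (4). Our first result gives an estimate whose error always passes this test.

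**Theorem 1** *There are an estimate and a constant $c_1\in(0,1/2)$, both depending only on $d$, with the following property. For every $p$ and every distribution in $\mathcal C(p)$, each nonincreasing sequence $(a_n)$ in $(0,1)$ which satisfies*

$$a_n\le c_1\sup_{m\ge n}\mathbf EL_m\qquad\text{for all large }n$$

*is $p$-admissible.*

The next theorem shows that every sequence which passes the test is unavoidable, even if both marginal distributions are known.

**Theorem 2** *Let $(a_n)$ be $p$-admissible. For every estimate there is a distribution in $\mathcal C(p)$, with $X$ uniform on $[0,1]^d$ and with $C_y$ not depending on $x$, such that*

$$\liminf_{n\to\infty}\frac{L_n}{a_n}\ge c_2\quad a.s.\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{\mathbf EL_n}{a_n}\ge c_2.$$

*Here $c_2>0$ depends only on $d$ and $p_0/p_1$.*

Together the two theorems give the characterization.

**Corollary 1** *A positive nonincreasing sequence $(a_n)$ is an eventual lower rate for $\mathcal C(p)$ if and only if $(\delta a_n)$ is $p$-admissible for some $\delta>0$. If there is no such $\delta$, the estimate of Theorem 1 satisfies $\liminf_n\mathbf EL_n/a_n=0$ for every distribution in $\mathcal C(p)$.*

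**Remark 1.** The theorems also characterize lower bounds for infinitely many $n$. Let $(b_n)$ be positive. Every estimate has $\limsup_n\mathbf EL_n/b_n>0$ for some distribution in $\mathcal C(p)$ if and only if $\limsup_na_n/b_n>0$ for some $p$-admissible $(a_n)$. For necessity, take $a_n=c_1\sup_{m\ge n}\mathbf EL_m$ in Theorem 1.

**Remark 2.** The estimate of Theorem 1 retains a nonasymptotic version of (3). Inequality (13) below and Hölder's inequality give

$$\mathbf EL_n\le c_3(1+C^*)^{d/(d+2)}\Big(\sum_y\sqrt{p_y}\Big)^{2/(d+2)}n^{-1/(d+2)},$$

where $c_3$ depends only on $d$ and on the bound on $X$. The estimate involves a minimization over a countable set, and we make no claim about computing it efficiently.

## 3 The influence of the tail of the marginal distribution

In this section we apply the test to specific rates. For (3) there are two thresholds. The first is (1), and the second is given by the series

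$$J(p)=\sum_{k=1}^\infty\frac1{\sqrt k\;S(2^{-k})^{2/d}}.$$

**Theorem 3**

**a)** *If $\sum_y\sqrt{p_y}<\infty$, the estimate of Theorem 1 satisfies*

$$n^{1/(d+2)}\,\mathbf EL_n\to0$$

*for every distribution in $\mathcal C(p)$.*

**b)** *If $\sum_y\sqrt{p_y}=\infty$, then for every estimate there is a distribution in $\mathcal C(p)$ with*

$$\limsup_{n\to\infty}n^{1/(d+2)}\,\mathbf EL_n=\infty.$$

**c)** *If $J(p)=\infty$, the estimate of Theorem 1 satisfies*

$$\liminf_{n\to\infty}n^{1/(d+2)}\,\mathbf EL_n=0$$

*for every distribution in $\mathcal C(p)$.*

**d)** *If $J(p)<\infty$, then for every estimate there is a distribution in $\mathcal C(p)$ with*

$$n^{1/(d+2)}\,\mathbf EL_n\to\infty.$$

So (3) cannot be extended to $\mathcal C(p)$ for any marginal violating (1), whatever estimate is used. For power laws the test also gives the exact power of the logarithm. We write $\asymp$ if the ratio of the two sides is bounded away from zero and infinity.

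**Theorem 4** *Assume $p_y\asymp(y+1)^{-\beta}$ for some $\beta>1$, and put $D=d+\max\{2,\beta/(\beta-1)\}$. Then $n^{-1/D}(\log n)^{-\gamma}$, $n\ge2$, is an eventual lower rate for $\mathcal C(p)$ if and only if*

$$\gamma>\begin{cases}\dfrac d{2d+4}&\text{if }\beta>2,\\[2mm]\dfrac{d-4}{2d+4}&\text{if }\beta=2,\\[2mm]\dfrac dD&\text{if }1<\beta<2.\end{cases}$$

At $\beta=2$, where (1) just fails, dimension four is critical. For $d\le3$ every estimate misses the rate (3) at all large sample sizes for some distribution. For $d\ge4$ one estimate beats it along a subsequence for every distribution.

**Remark 3.** Suppose only that $\mathbf EY<\infty$. Then $y(a)\le\mathbf EY/a$, and the Cauchy-Schwarz inequality gives $S(2^{-k})=O(\sqrt k)$. Hence Theorem 3 c) applies for all $d\ge2$. For $d=1$ it need not apply: if $p_y\asymp(y+2)^{-2}(\log(y+2))^{-5/4}$, the mean is finite, but $S(2^{-k})\asymp k^{3/8}$ and $J(p)<\infty$.

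## 4 Proofs

Throughout, $\theta=1+2/d$, $\lambda$ is Lebesgue measure, and $c$ denotes positive constants that depend only on $d$ and may change from line to line. The dyadic cubes of level $j$ are the $2^{jd}$ half-open cubes of side length $\ell(Q)=2^{-j}$ into which $I=[0,1)^d$ is divided.

### 4.1 Proof of Theorem 1

A dyadic partition $\pi$ is a partition of $I$ into a finite number $|\pi|$ of dyadic cubes. Let $\mathcal G_M$ be the set of functions that are affine on each cell of some dyadic partition with at most $M$ cells. For a probability measure $\mu$ on $I$ put

$$\sigma_M(f)=\inf_{g\in\mathcal G_M}\int|f-g|\,d\mu.$$

We need two lemmas. The first is an oracle inequality without logarithmic factors. It combines the minimum distance method (Yatracos (1985), Devroye and Lugosi (2001)) with a permutation argument of the type used by Haussler, Littlestone and Warmuth (1994).

**Lemma 1** *There is an estimate $\hat f_n$, based on $n$ independent copies $(X_i,W_i)$ of a pair $(X,W)\in I\times\{0,1\}$, which vanishes if all $W_i$ are zero and satisfies for every distribution of $(X,W)$*

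$$\mathbf E\int|\hat f_n-f|\,d\mu\le c\min\left\{\rho,\ \inf_{M\ge1}\left(\sigma_M(f)+\sqrt{M\rho/n}\right)\right\}.$$

*Here $f(x)=\mathbf P\{W=1|X=x\}$ and $\rho=\mathbf P\{W=1\}$.*

**Proof.** *Step 1: a deviation bound.* Fix $x_0,\dots,x_n\in I$ and let $Z_0,\dots,Z_n$ be independent Bernoulli variables with means $u(x_i)$. Put $N=\sum_iZ_i$ and $F=\mathbf EN$. We identify functions with their vectors of values at the $x_i$. For a vector $v$ let $|v|_1=\sum_i|v_i|$ and

$$\|v\|_\pi=\sum_{Q\in\pi}\sup_H\Big|\sum_{i:\,x_i\in Q\cap H}v_i\Big|,$$

where $H$ ranges over the sets $\{h>0\}$ with $h$ affine. Then $\|v\|_\pi\le|v|_1$, and $|g|_1\le2\|g\|_\pi$ if $g$ is affine on the cells of $\pi$. We claim that for a suitable $\kappa=\kappa(d)$,

$$\xi=\sup_\pi\left(\|Z-u\|_\pi-\kappa\sqrt{|\pi|(N+F)}\right)_+\quad\text{satisfies}\quad\mathbf E\xi\le c\sqrt F. \tag{5}$$

Let $Z'$ be an independent copy of $Z$ with sum $N'$. By Jensen's inequality,

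$$\mathbf E\xi\le\mathbf E\sup_\pi\left(\|Z-Z'\|_\pi-\kappa\sqrt{|\pi|(N+N')}\right)_+.$$

Condition on $Z+Z'$. Then $Z-Z'$ consists of independent random signs at $N_*\le N+N'$ positions and zeros elsewhere. We may assume $N_*>0$.

For $m$ independent random signs $\varepsilon_i$, any points $z_i$ and a class of sets $H$ of VC dimension $V$, the expectation of $\sup_H|\sum_i\varepsilon_iI_H(z_i)|$ is at most an absolute constant times $\sqrt{Vm}$ (Devroye and Lugosi (2001), Chapters 3 and 4). Applying this in each cell and using the Cauchy-Schwarz inequality, we bound the conditional mean of $\|Z-Z'\|_\pi$ by $(\kappa-2)\sqrt{|\pi|N_*}$, if $\kappa$ is large enough. One sign changes $\|Z-Z'\|_\pi$ by at most 2. So by McDiarmid's inequality, for $s\ge0$, the event

$$\|Z-Z'\|_\pi>\kappa\sqrt{|\pi|N_*}+s\sqrt{N_*}$$

has conditional probability at most $e^{-2|\pi|-s^2/2}$. There are at most $4^M$ dyadic partitions with $M$ cells, since the corresponding tree has fewer than $2M$ nodes and is described by one bit per node. Summing over $\pi$ and integrating over $s$ gives $\mathbf E\xi\le c\,\mathbf E\sqrt{N_*}\le c\sqrt F$.

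*Step 2: fixed design.* Enumerate the functions in $\bigcup_M\mathcal G_M$ with rational coefficients. For such a function $g$, let $M(g)$ be the least $M$ with $g\in\mathcal G_M$. Put $t=2\kappa\sqrt N$ and

$$T(g)=\sup_\pi\left(\|Z-g\|_\pi-t\sqrt{|\pi|}\right)_++2t\sqrt{M(g)}.$$

If $N=0$, let $\hat g=0$. Otherwise let $\hat g$ be the first function with $T(\hat g)<\inf T+t$. The common refinement $\pi$ of the partitions of $\hat g$ and $g$ has at most $M(\hat g)+M(g)$ cells. Hence for $N>0$,

$$\tfrac12|\hat g-g|_1\le\|Z-\hat g\|_\pi+\|Z-g\|_\pi\le T(\hat g)+T(g)\le2T(g)+t. \tag{6}$$

Taking $g=0$ and using $T(0)\le N+2t$, we get $|\hat g|_1\le cN$, which also holds for $N=0$. Thus $\mathbf E|\hat g-u|_1\le cF$.

Let $F>0$. On $\{N\ge F/2\}$ we have $t\ge\kappa\sqrt{N+F}$, so $T(g)\le\xi+|u-g|_1+2t\sqrt{M(g)}$. There (6) yields

$$|\hat g-u|_1\le5|u-g|_1+4\xi+10t\sqrt{M(g)}.$$

On $\{N<F/2\}$ we have $|\hat g-u|_1\le cF$. By Chebyshev's inequality this event has probability at most $\min\{1,4/F\}\le2/\sqrt F$. With (5) we conclude, for every $g$ in the enumeration,

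$$\mathbf E|\hat g-u|_1\le c\min\left\{F,\ |u-g|_1+\sqrt{M(g)F}\right\}. \tag{7}$$

*Step 3: random design.* Take a further copy $(X_0,W_0)$ and independent fair bits $U_0,\dots,U_n$. Apply Step 2, conditionally on the $X_i$, with $x_i=X_i$, $Z_i=U_iW_i$ and $u=f/2$. Since $\hat g$ is invariant under permutations of the pairs $(X_i,Z_i)$,

$$\mathbf E\left\{|\hat g(X_0)-u(X_0)|\,\big|\,U_0=0\right\}\le2\,\mathbf E|\hat g(X_0)-u(X_0)|=\frac{2\,\mathbf E|\hat g-u|_1}{n+1}.$$

Define $\hat f_n(x)$ by computing $2\hat g(x)$ with $(X_0,Z_0)=(x,0)$ and averaging over the $2^n$ values of $(U_1,\dots,U_n)$. By convexity,

$$\mathbf E\int|\hat f_n-f|\,d\mu\le\frac{4\,\mathbf E|\hat g-u|_1}{n+1}.$$

Now use (7), together with $\mathbf EF=(n+1)\rho/2$ and $\mathbf E|u-g|_1=(n+1)\int|f/2-g|\,d\mu$. The restriction to rational coefficients does not change $\sigma_M$. □

The second lemma rests on the following theorem of Dorronsoro (1985), see also Orponen (2021). If $h:\mathbb R^d\to\mathbb R$ is Lipschitz with constant $L$, then for every dyadic cube $P$

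$$\sum_{Q\subseteq P\text{ dyadic}}\ell(Q)^{-2}\inf_{g\text{ affine}}\int_Q|h-g|^2\,d\lambda\le cL^2\lambda(P). \tag{8}$$

We transfer it to an arbitrary measure and to integrable local Lipschitz constants. For this we use a stopping-time decomposition and adaptive partitions in the spirit of Birman and Solomyak (1967).

**Lemma 2** *Let $\mu$ be a probability measure on $I$. Let $f$ and $C\ge0$ be measurable, and assume $|f(x)-f(z)|\le C(x)\|x-z\|$ for all $x,z$ in a set $E$ with $\mu(E)=1$. Then*

$$\sum_{k=0}^\infty4^k\sigma_{2^{kd}}(f)^2\le c\left(\int C\,d\mu\right)^2.$$

**Proof.** By homogeneity it suffices to bound the sum by $c$ when $\int C\,d\mu\le1$. The quantities below are defined, and summed, only for dyadic cubes of positive $\mu$-measure.

*Step 1: weights.* For $m\in\mathbb N_0$ put $G_m=\{x\in E:C(x)\le2^m\}$, and let

$$m(Q)=\min\{m:\mu(Q\cap G_m)>0\},\qquad w(Q)=2^{m(Q)}\mu(Q).$$

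Then $m(I)=0$, and $m(Q)$ does not decrease when $Q$ shrinks. Denote the parent of $Q$ by $Q'$. Call $Q$ *principal* if $Q=I$ or $m(Q)>m(Q')$. The principal cubes with a given value $m\ge1$ are disjoint, and $C>2^{m-1}$ holds $\mu$-a.e. on them. Therefore

$$\sum_{R\text{ principal}}w(R)\le1+\sum_{m\ge1}2^m\mu\{C>2^{m-1}\}\le5.$$

Let $R(Q)$ be the smallest principal cube containing $Q$. Since $m(R(Q))=m(Q)$, disjoint cubes with $R(Q)=R$ have total weight at most $w(R)$. Consequently any family of disjoint cubes has total weight at most 5.

*Step 2: affine approximations.* Extend the restriction of $f$ to $G_m$ to a $2^m$-Lipschitz function $h_m$ on $\mathbb R^d$. Let $g_Q$ be the orthogonal projection of $h_{m(Q)}$ onto the affine functions in $L_2(Q,\lambda)$. Every affine $g$ satisfies

$$\lambda(Q)\sup_Q|g|^2\le c\int_Qg^2\,d\lambda. \tag{9}$$

Pick $z\in Q\cap G_{m(Q)}$. Both $h_{m(Q)}$ on $Q$ and $f$ on $Q\cap E$ differ from $f(z)$ by at most $\sqrt d\,2^{m(Q)}\ell(Q)$. Applying (9) to $g_Q-f(z)$ we get

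$$|g_Q(x')-f(x)|\le c\,2^{m(Q)}\ell(Q)\qquad(x'\in Q,\ x\in Q\cap E). \tag{10}$$

Put $b(I)=0$ and, for $Q\ne I$,

$$b(Q)=\frac{\sup_Q|g_Q-g_{Q'}|}{2^{m(Q)}\ell(Q)}.$$

By (10), $b(Q)\le c$. If $m(Q)=m(Q')=m$, then $g_Q-g_{Q'}$ is the projection of $h_m-g_{Q'}$ in $L_2(Q,\lambda)$. So (9) gives

$$\lambda(Q)b(Q)^2\le c\,4^{-m}\ell(Q')^{-2}\int_Q|h_m-g_{Q'}|^2\,d\lambda.$$

Summing and using (8), and $b(P)\le c$ for the term $Q=P$, we obtain

$$\sum_{Q\subseteq P,\ m(Q)=m(P)}\lambda(Q)b(Q)^2\le c\lambda(P). \tag{11}$$

*Step 3: density classes.* Say that $Q$ has class $s\in\mathbb Z$ if $2^s\le w(Q)/\lambda(Q)<2^{s+1}$. Fix $s$ and a principal cube $R$. Let $P$ range over the maximal members of the family of cubes of class $s$ with $R(P)=R$. They are disjoint, so by (11)

$$\sum_{Q\text{ of class }s,\ R(Q)=R}w(Q)b(Q)^2\le c\,2^s\sum_P\lambda(P)\le c\sum_Pw(P)\le c\,w(R).$$

Hence the sum of $w(Q)b(Q)^2$ over all cubes of class $s$ is at most $c$.

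Let $e_{s,j}$ be the sum of $w(Q)b(Q)$ over the cubes of class $s$ and level $j$. There are at most $5\cdot2^{jd-s}$ such cubes, and their total weight is at most $\min\{5,2^{s+1}\}$. By the Cauchy-Schwarz inequality,

$$\sum_je_{s,j}^2\le c\min\{1,2^s\}. \tag{12}$$

*Step 4: the partitions.* Put $\delta_s=\max\{s,0\}/(d+1)$. Given $k$, mark the cubes of class $s$ and level at most $k+\delta_s$, for every $s$. Starting from $I$, split each cube that has level less than $k$ or strictly contains a marked cube. The number of splits at levels $\ge k$ is at most

$$\sum_{s\ge1}\delta_s\sum_{j\le k+\delta_s}5\cdot2^{jd-s}\le c\,2^{kd}\sum_{s\ge1}s\,2^{-s/(d+1)}\le c\,2^{kd}.$$

So we get a dyadic partition $\pi_k$ with at most $2^{(k+k_0)d}$ cells, where $k_0$ depends only on $d$.

Let $\bar g_k$ equal $g_Q$ on each cell $Q$ of positive measure and zero on the other cells. By (10) and Step 1, the function equal to $g_Q$ on all cubes of level $j$ is within $c2^{-j}$ of $f$ in $L_1(\mu)$. Cubes strictly contained in a cell of $\pi_k$ are unmarked. Telescoping over these cubes therefore gives

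$$2^k\int|f-\bar g_k|\,d\mu\le2^k\sum_{Q\text{ unmarked}}w(Q)\ell(Q)b(Q)=\sum_s\sum_{i>\delta_s}2^{-i}e_{s,k+i}.$$

By Minkowski's inequality and (12), the $\ell_2$ norm of the right-hand side over $k$ is at most

$$c\sum_{s\in\mathbb Z}2^{-\delta_s}\min\{1,2^{s/2}\}\le c.$$

This bounds the terms with $k\ge k_0$ in the lemma. For the others use $\sigma_1(f)\le c$, which follows from (10). □

**Proof of Theorem 1.** Apply $v\mapsto\frac12+\frac1\pi\arctan v$ to each coordinate of $X$. On the image of a bounded set the inverse of this transformation is Lipschitz, so (2) is preserved up to a constant factor. We may therefore assume $X\in I$.

Let $\hat f_{n,y}$ be the estimate of Lemma 1 for $W=I_{\{Y=y\}}$. It vanishes unless $y$ occurs in the sample. Put

$$\hat{\mathbf P}_n\{y|x\}=\frac{\hat f_{n,y}(x)_+}{\sum_z\hat f_{n,z}(x)_+},$$

and use the point mass at $Y_1$ if the denominator is zero. Normalization at most doubles the $\ell_1$ distance from a probability vector. Thus

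$$\sup_{n\ge2^k}\mathbf EL_n\le2\sum_yr_{y,k},\qquad\text{where}\quad r_{y,k}=\sup_{n\ge2^k}\mathbf E\int|\hat f_{n,y}-f_y|\,d\mu.$$

By Lemma 1, $r_{y,k}\le c_4p_y$ with $c_4=c_4(d)\ge1$. In particular, labels with $p_y=0$ can be ignored.

Put $\gamma_{y,k}=(2^k/p_y)^{1/d}r_{y,k}^\theta$. We first show that

$$\Gamma_y:=\Big(\sum_{k\ge0}\gamma_{y,k}^2\Big)^{1/2}\le c\left(p_y+\int C_y\,d\mu\right). \tag{13}$$

Fix $y$ and let $v_{j,k}=(p_y2^{jd-k})^{1/2}$. Let $j(k)$ be the least $j\ge0$ with $\sigma_{2^{jd}}(f_y)\le v_{j,k}$. Lemma 1 gives $r_{y,k}\le c\min\{p_y,v_{j(k),k}\}$, that is,

$$\gamma_{y,k}^2\le c\min\left\{p_y^2(2^kp_y)^{2/d},\ 4^{j(k)}v_{j(k),k}^2\right\}.$$

If $j(k)=0$, the minimum equals $p_y^2\min\{(2^kp_y)^{2/d},(2^kp_y)^{-1}\}$, and these terms sum to at most $cp_y^2$. If $j(k)=j\ge1$, then $v_{j,k}^2<2^d\sigma_{2^{(j-1)d}}(f_y)^2$. Since $v_{j,k}^2$ is geometric in $k$, all $k$ with $j(k)=j$ together contribute at most $c\,4^j\sigma_{2^{(j-1)d}}(f_y)^2$. Lemma 2 now gives (13).

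Let $c_1=1/(4c_4)$, let $(a_n)$ be as in the theorem, and write $A_k=a_{2^k}$. Discarding finitely many $k$, we have $\sum_yr_{y,k}\ge2c_4A_k$. The labels $y>y(A_k)$ contribute at most $c_4A_k$ to this sum. Hence

$$A_k\le\sum_{y\le y(A_k)}r_{y,k}=\sum_{y\le y(A_k)}\left(2^{-k/d}\gamma_{y,k}S_y^{1/d}\right)^{1/\theta}\left(\sqrt{p_y}\,S_y^{-1/2}\right)^{1-1/\theta}.$$

Comparison with an integral shows $\sum_{y\le y(A_k)}\sqrt{p_y}\,S_y^{-1/2}\le2S(A_k)^{1/2}$. So Hölder's inequality yields, for $k\in K_l$,

$$2^{k/d}A_k^\theta\le c\,2^{l/d}\sum_{y:\,S_y<2^{l+1}}\gamma_{y,k}S_y^{1/d}.$$

Take the $\ell_2$ norm over $k\in K_l$, multiply by $4^{-l/d}$ and sum over $l$. By Minkowski's inequality the series (4), without the discarded $k$, is at most

$$c\sum_y\Gamma_y\sum_{l:\,2^{l+1}>S_y}(2^{-l}S_y)^{1/d}\le c\sum_y\Gamma_y.$$

This is finite by (2) and (13). □

### 4.2 Proof of Theorem 2

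As in Birgé (1986) and Antos, Györfi and Kohler (2000), we use bumps with random signs at infinitely many scales. Here the scales overlap in space, and a stopping rule keeps the gradient bounded.

On $I$ let $\psi(x)=1$ if the first coordinate of $x$ is less than $1/2$, and $\psi(x)=-1$ otherwise. Fix a smooth $\varphi$ with compact support in $(0,1)^d$ such that

$$|\varphi|\le1,\qquad\int\varphi\,d\lambda=0,\qquad\kappa_0:=\int\varphi\psi\,d\lambda>0.$$

Denote by $\varphi_Q$ and $\psi_Q$ the functions obtained by mapping $I$ onto $Q$ by a translation and a dilation.

Let $0\le j_0<j_1<\dots$ be integers such that $b_t=2^{j_t}4^{-t}$ satisfies $B=(\sum_tb_t^2)^{1/2}<\infty$. Given signs $\varepsilon_Q$ and a constant $K$, define $g_0=0$ and

$$g_{t+1}=g_t+4^{-t}\sum_{Q\text{ active of level }j_t}\varepsilon_Q\varphi_Q,$$

where a cube $Q$ of level $j_t$ is called *active* if $\sup_Q\|\nabla g_t\|\le KB$. The $g_t$ and their limit $g$ have integral zero and are bounded by $4/3$ in absolute value. Moreover $|g-g_t|\le\frac43\,4^{-t}$.

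**Lemma 3** *If $K=K(d)$ is large enough, then for every choice of signs at least half of the cubes of each level $j_t$ are active, and $g$ is Lipschitz with constant $cB$.*

**Proof.** The function $h_t=g_{t+1}-g_t$ is bounded by $b_t2^{-j_t}$, its first derivatives by $cb_t$, and its second derivatives by $cb_t2^{j_t}$. For $s\le t$, integration by parts gives

$$\Big|\int\nabla h_s\cdot\nabla h_t\,d\lambda\Big|=\Big|\int h_t\,\Delta h_s\,d\lambda\Big|\le c\,b_sb_t2^{s-t}.$$

Hence $\int\|\nabla g_t\|^2d\lambda\le cB^2$. On a cube of level $j_t$, the gradient $\nabla g_t$ varies by at most $c\sum_{s<t}b_s2^{j_s-j_t}\le cB$. None of these constants depends on $K$.

It follows that $\|\nabla g_t\|\ge(K-c)B$ throughout every inactive cube. So the inactive cubes have total volume at most $c/(K-c)^2$, which is at most $1/2$ for large $K$.

On active cubes $\|\nabla g_{t+1}\|\le(K+c)B$, and elsewhere $g_{t+1}=g_t$. By induction every $g_t$ is Lipschitz with constant $(K+c)B$, and so is $g$. □

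**Proof of Theorem 2.** *Step 1: dividing the error among the labels.* Put $A_k=a_{2^k}$ and $\tau_k=A_k/S(A_k)$. In this proof let

$$u_{y,k}=\min\{\sqrt{p_y},\tau_k\},\qquad r_{y,k}=\sqrt{p_y}\,u_{y,k}\le p_y.$$

We have $\sum_yr_{y,k}\ge A_k$. Indeed, if $\sqrt{p_{y(A_k)}}\ge\tau_k$, the labels $y\le y(A_k)$ contribute exactly $A_k$. Otherwise $r_{y,k}=p_y$ for all $y\ge y(A_k)$, and these labels contribute more than $A_k$. Since $r_{y,k}$ is nonincreasing in $y$ and $r_{0,k}\le(p_0/p_1)r_{1,k}$,

$$\sum_{i\ge0}r_{2i+1,k}\ge\frac{A_k}{2+p_0/p_1}. \tag{14}$$

Next,

$$S_yu_{y,k}\le S(A_k)\tau_k+\sum_{y(A_k)<z\le y}p_z\le2A_k,$$

so $u_{y,k}\le A_k\min\{2^{-l},2/S_y\}$ for $k\in K_l$. Also

$$\sum_y\sqrt{p_y}\min\{2^{-l},2/S_y\}^\theta\le\int_0^\infty\min\{2^{-l},2/v\}^\theta\,dv=c\,4^{-l/d}.$$

For $p_y>0$ put

$$\Gamma_y=\Big(\sum_k(2^k/p_y)^{2/d}r_{y,k}^{2\theta}\Big)^{1/2}=\sqrt{p_y}\Big(\sum_k4^{k/d}u_{y,k}^{2\theta}\Big)^{1/2}.$$

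Splitting the last sum into the groups $K_l$ and using the two preceding bounds and (4), we get

$$\sum_y\Gamma_y<\infty. \tag{15}$$

*Step 2: the distributions.* For each $i$ with $q_i:=p_{2i+1}>0$ we perturb the pair of labels $2i,2i+1$. For $t\ge0$ let $n_{i,t}$ be the largest number $2^{k+1}$ such that $r_{2i+1,k}>q_i4^{-t-1}$, and let $n_{i,t}=0$ if there is no such $k$. It is finite because $\Gamma_{2i+1}<\infty$. Starting from $j_{i,-1}=-1$, let $j_{i,t}$ be the least integer $j>j_{i,t-1}$ with

$$2^{jd}\ge16^{1-t}n_{i,t}q_i.$$

By minimality, $b_{i,t}=2^{j_{i,t}}4^{-t}$ satisfies

$$b_{i,t}\le\tfrac12b_{i,t-1}+c\,(n_{i,t}q_i)^{1/d}4^{-t\theta},\qquad b_{i,-1}=2.$$

Every $t$ with $n_{i,t}=2^{k+1}$ satisfies $4^{-t}<4r_{2i+1,k}/q_i$. Summing a geometric series for each $k$, we obtain

$$B_i^2:=\sum_{t\ge0}b_{i,t}^2\le c+c\sum_k(2^kq_i)^{2/d}(r_{2i+1,k}/q_i)^{2\theta}=c+c\,\Gamma_{2i+1}^2/q_i^2.$$

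Thus $\sum_iq_iB_i<\infty$ by (15).

Let $g^{(i)}$ be the function of Lemma 3 for the levels $(j_{i,t})_{t\ge0}$ and signs $\varepsilon_{i,Q}$. Let $X$ be uniform on $[0,1]^d$ and put

$$f_{2i}=p_{2i}+\frac{q_i}4g^{(i)},\qquad f_{2i+1}=p_{2i+1}-\frac{q_i}4g^{(i)}. \tag{16}$$

For labels in no pair put $f_y=p_y$. The functions in (16) are at least $2q_i/3$, and $\sum_yf_y=1$. Further $\int_If_y\,d\lambda=p_y$, and the Lipschitz constants of the $f_y$ are summable. So every choice of signs gives a distribution in $\mathcal C(p)$ of the required form.

Choose all signs independently and uniformly, and then draw the infinite sample from the resulting distribution.

*Step 3: the scales that matter at sample size $n$.* Fix $n$ with $2^k\le n<2^{k+1}$. Let $t_i$ be the least $t\ge0$ with $2^{j_{i,t}d}\ge16^{1-t}nq_i$. Put

$$\alpha_i=q_i4^{-t_i},\qquad M_i=2^{j_{i,t_i}d},\qquad\alpha=\sum_i\alpha_i.$$

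These numbers are not random, and

$$nq_i16^{-t_i}\le M_i/16. \tag{17}$$

Choose $t$ with $q_i4^{-t-1}<r_{2i+1,k}\le q_i4^{-t}$. Then $n_{i,t}>n$, so $t_i\le t$ and $\alpha_i\ge r_{2i+1,k}$. Also $j_{0,t}\ge t$ for all $t$, so $t_0\le t$ whenever $32^t\ge16n$. With (14) this gives

$$\alpha\ge\frac{a_n}{2+p_0/p_1}\qquad\text{and}\qquad\alpha\ge\frac{p_1}4(16n)^{-2/5}. \tag{18}$$

For $s\in\mathbb N_0$ let $\mathcal I_s=\{i:2^{-s-1}<\alpha_i/M_i\le2^{-s}\}$, which is a finite set. Let $M^{(s)}$ and $\alpha^{(s)}$ be the sums of $M_i$ and $\alpha_i$ over $\mathcal I_s$. Call $s$ *large* if $M^{(s)}\ge n^{1/10}+s$.

By (17), $\alpha_i^2\le q_iM_i/n$. The Cauchy-Schwarz inequality and the definition of $\mathcal I_s$ therefore give

$$\alpha^{(s)}\le\min\left\{\sqrt{M^{(s)}/n},\ 2^{-s}M^{(s)}\right\}.$$

Use the first bound for $s\le\log_2n$ and the second otherwise. It follows that the $s$ which are not large contribute $O(n^{-9/20}\log n)$ to $\alpha$. By (18), for all sufficiently large $n$,

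$$\sum_{s\text{ large}}\alpha^{(s)}\ge\alpha/2. \tag{19}$$

*Step 4: guessing the signs.* Fix a large $s$ and write $M=M^{(s)}$. For $i\in\mathcal I_s$ and each active cube $Q$ of level $j_{i,t_i}$, guess $\varepsilon_{i,Q}$ to be the sign of

$$\int_Q\left(\hat{\mathbf P}_n\{2i|x\}-p_{2i}-\frac{q_i}4g^{(i)}_{t_i}(x)\right)\psi_Q(x)\,dx,$$

with zero counted as positive. By Lemma 3 there are at least $M/2$ guesses.

If $\hat{\mathbf P}_n\{2i|x\}$ is replaced by $f_{2i}(x)$, the integral equals $\varepsilon_{i,Q}\kappa_0\alpha_i/(4M_i)$. Indeed, $\psi_Q$ is constant on every smaller dyadic cube, so the finer bumps integrate to zero. A wrong guess therefore implies

$$\int_Q\left|\hat{\mathbf P}_n\{2i|x\}-f_{2i}(x)\right|dx\ge\kappa_02^{-s-3}. \tag{20}$$

Let $E_s$ be the event that fewer than $M/8$ guesses are wrong. Define a second distribution $\mathbf P^*$ of the signs and the first $n$ observations as follows. The signs are distributed as before, but in generating the data, $g^{(i)}$ in (16) is replaced by $g^{(i)}_{t_i}$ for $i\in\mathcal I_s$.

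Under $\mathbf P^*$, condition on the data, on the signs of the pairs outside $\mathcal I_s$, and on the signs of levels below $j_{i,t_i}$ for $i\in\mathcal I_s$. This fixes the active cubes in question and the guesses, while the signs to be guessed remain independent and uniform. By Hoeffding's inequality,

$$\mathbf P^*(E_s)\le e^{-M/16}.$$

The replacement changes $f_{2i}$ and $f_{2i+1}$ by at most $q_i4^{-t_i}/3$ and leaves them at least $2q_i/3$. So, given the signs, the $\chi^2$-divergence of the true distribution of one observation from the modified one is at most $\frac13\sum_{i\in\mathcal I_s}q_i16^{-t_i}$. By (17) this is at most $M/(48n)$. Hence $\mathbf E^*\{(d\mathbf P/d\mathbf P^*)^2\}\le e^{M/48}$, and the Cauchy-Schwarz inequality gives

$$\mathbf P(E_s)\le\left(e^{-M/16}e^{M/48}\right)^{1/2}=e^{-M/48}.$$

*Step 5: conclusion.* The probability that $E_s$ occurs for some large $s$ is at most

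$$\sum_{s\ge0}e^{-(n^{1/10}+s)/48},$$

which is summable over $n$. Outside this event, (19) and (20) give, for sufficiently large $n$,

$$L_n\ge\sum_{s\text{ large}}\frac{M^{(s)}}8\kappa_02^{-s-3}\ge\frac{\kappa_0}{64}\sum_{s\text{ large}}\alpha^{(s)}\ge\frac{\kappa_0\alpha}{128}.$$

Put $c_2=\kappa_0/(128(2+p_0/p_1))$. By (18) and the Borel-Cantelli lemma, $L_n\ge c_2a_n$ for all large $n$, a.s. with respect to signs and sample. By Fubini's theorem this holds a.s. for some fixed choice of signs. The statement on $\mathbf EL_n$ follows from Fatou's lemma. □

### 4.3 Proof of Theorem 3

**Proof of a).** Since $\sqrt{p_0}\le S(a)\le\sum_y\sqrt{p_y}<\infty$, only finitely many $K_l$ can be nonempty. So (4) is equivalent to

$$\sum_k\left(2^{k/(d+2)}a_{2^k}\right)^{2\theta}<\infty. \tag{21}$$

By monotonicity this implies $n^{1/(d+2)}a_n\to0$. Apply Theorem 1 to $a_n=c_1\sup_{m\ge n}\mathbf EL_m$. If some $a_n$ vanishes, there is nothing to prove.

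**Proof of b).** Now $S(a)\to\infty$ as $a\to0$. Choose $\eta_i\in(0,1)$ decreasing to zero so fast that

$$l_i=\lfloor\log_2S(\eta_i)\rfloor\qquad\text{and}\qquad k_i=\left\lceil\log_2\left(S(\eta_i)/\eta_i^{d+2}\right)\right\rceil$$

are positive and strictly increasing. Put $a_n=\eta_i$, where $i$ is the least index with $n\le2^{k_i}$. The only nonempty groups are the $K_{l_i}$, and the largest element of $K_{l_i}$ is $k_i$. The corresponding term of (4) is at most

$$c\,4^{-l_i/d}\left(2^{k_i}\eta_i^{d+2}\right)^{1/d}\le c\,2^{-l_i/d}.$$

So $(a_n)$ is $p$-admissible. For $n=2^{k_i}$ we have $na_n^{d+2}\ge S(\eta_i)\to\infty$, and Theorem 2 gives the assertion.

**Proof of c).** Let $(V_k)_{k\ge0}$ be positive and nondecreasing. Let $N_l$ be the number of $k$ with $V_k<2^{l+1}$, and $N_l'\le N_l$ the number with $2^l\le V_k<2^{l+1}$. Then

$$\sum_k\frac{V_k^{-2/d}}{\sqrt{k+1}}\le2\sum_l4^{-l/d}\sqrt{N_l'},\qquad\sum_l4^{-l/d}\sqrt{N_l}\le c\sum_k\frac{V_k^{-2/d}}{\sqrt{k+1}}. \tag{22}$$

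The first inequality holds because any $N$ of the numbers $(k+1)^{-1/2}$ sum to at most $2\sqrt N$. For the second, use $\sqrt{N_l}\le\sum_{k<N_l}(k+1)^{-1/2}$ and interchange the sums. If $V_k=S(\delta2^{-\epsilon k})$ with $0<\delta<1$ and $\epsilon>0$, the integral test and a linear substitution show that the series over $k$ in (22) converges if and only if $J(p)<\infty$.

Suppose the lower limit in c) is positive for some distribution in $\mathcal C(p)$. By Theorem 1, $\delta n^{-1/(d+2)}$ is $p$-admissible for some $\delta\in(0,1)$. For $V_k=S(\delta2^{-k/(d+2)})$ this says that $\sum_l4^{-l/d}\sqrt{N_l'}<\infty$. By (22), $J(p)<\infty$, a contradiction.

**Proof of d).** Take $V_k=S(2^{-1-k/(d+3)})$. Since $J(p)<\infty$, we have $V_k\to\infty$ and, by (22), $\sum_l4^{-l/d}\sqrt{N_l}<\infty$. Choose positive nondecreasing $\Omega_l$, tending to infinity as $l\to\infty$, such that

$$\sum_l4^{-l/d}\,\Omega_l^\theta\sqrt{N_l}<\infty. \tag{23}$$

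Let $\epsilon=\frac1{d+2}-\frac1{d+3}$ and $l(k)=\lfloor\log_2V_k\rfloor$, and define

$$\omega_0=\min\{1/2,\Omega_{l(0)}\},\qquad\omega_k=\min\{2^\epsilon\omega_{k-1},\Omega_{l(k)}\}.$$

Then $\omega_k\to\infty$. Put $a_n=\omega_k2^{-k/(d+2)}$ for $2^k\le n<2^{k+1}$. This sequence is nonincreasing, $n^{1/(d+2)}a_n\to\infty$, and $a_{2^k}\le2^{-1-k/(d+3)}$.

If $k\in K_l$, then $V_k\le S(a_{2^k})<2^{l+1}$. Hence $\omega_k\le\Omega_l$ and $|K_l|\le N_l$. So (23) implies (4), and Theorem 2 completes the proof. □

### 4.4 Proof of Theorem 4

We have $y(a)+1\asymp a^{-1/(\beta-1)}$. Therefore $S(a)\asymp1$ for $\beta>2$, $S(a)\asymp\log(2/a)$ for $\beta=2$, and

$$S(a)\asymp a^{-\nu},\qquad\nu=\frac{2-\beta}{2(\beta-1)},$$

for $1<\beta<2$. Fix $\delta>0$ and let $a_n=\delta n^{-1/D}(\log n)^{-\gamma}$, with finitely many terms changed so that the sequence is nonincreasing in $(0,1)$. By Corollary 1 it suffices to check that, for every $\delta$, (4) holds exactly for the stated values of $\gamma$.

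If $\beta>2$, then (4) is equivalent to (21), that is, to $\sum_kk^{-2\theta\gamma}<\infty$. This means $\gamma>d/(2d+4)$.

If $\beta=2$, then $S(a_{2^k})\asymp k$. So $K_l$ meets the block $\{k:2^i\le k<2^{i+1}\}$ only if $|i-l|$ is bounded by a constant, and the groups in (4) may be replaced by these blocks. Thus (4) is equivalent to

$$\sum_i2^{-2i/d}\,2^{i/2}\,2^{-i\theta\gamma}<\infty,$$

which means $\gamma>(d-4)/(2d+4)$.

If $1<\beta<2$, then $S(a_{2^k})\asymp2^{\nu k/D}k^{\nu\gamma}$, so the cardinalities of the $K_l$ are bounded. Since $d+2+2\nu=D$, the series (4) converges together with

$$\sum_kS(a_{2^k})^{-2/d}\,2^{k/d}a_{2^k}^\theta\asymp\sum_k\left(2^ka_{2^k}^D\right)^{1/d}\asymp\sum_{k\ge1}k^{-\gamma D/d}.$$

This happens if and only if $\gamma>d/D$. □
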